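# On Linear Minimum Distance from Multi-Step Quasi-Cyclic Expansion of Protographs

Claude

*Autonomous unpublished manuscript*

***Abstract*—Unstructured expansions of a well-designed protograph have minimum distance proportional to the block length n, while a single cyclic expansion has bounded distance. We study how a sequence of cyclic expansions can recover linear growth. Consider any protograph of positive design rate whose ensemble has linear distance and whose punctured variables can be recovered by peeling. This includes the AR4JA family. We prove that it has quasi-cyclic expansions with linear distance and circulant size Ω(n/log n), built in log\* n + O(1) cyclic steps. The circulant size is optimal up to a constant factor, and the number of steps up to an additive constant. We also find a threshold for the expansion factors. Define the load of a step as the logarithm of its factor divided by the total expansion preceding it. An unending sequence of steps with loads at least of order $i^{-a}$ can keep the distance linear if and only if $a>1$. The constructions are existential, and their distance constants are small.**

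## I. Introduction

Protograph LDPC codes are usually analyzed in one form and built in another. The analysis averages over all expansions of the protograph. For the rate-½ AR4JA protograph it gives a typical minimum distance of at least $0.015n$ [1][2]. Implementations use circulants, and the CCSDS deep-space codes [3] apply two cyclic expansions in succession.

Butler and Siegel [4][5] showed how far apart these two forms can be. They extended the permanent bound of Smarandache and Vontobel [6] to punctured codes and found that the rate-½ CCSDS codes have distance at most 66 at every length. They also showed that the extra step matters, since one step alone limits the distance to 10. This raises the question of whether cyclic steps can restore linear distance, and if so, how few and how large they can be.

Iterated 2-lifts [7] and pre-lifting [8] have been studied as design methods. Panteleev and Kalachev [9] constructed quasi-cyclic (QC) LDPC codes with linear distance and circulant size $\Omega(n/\log n)$, and showed that this order is optimal at positive design rate. Their codes were made explicit in [10]. Those are Tanner codes whose base matrix is dictated by the construction, so they do not answer the question for a prescribed protograph. They rest on the expanding cyclic lifts of Agarwal *et al.* [11]. The eigenvalue bounds there lose a fixed amount at each step, and so do not control an unbounded number of steps.

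We answer the question for all *admissible* protographs, defined in Section II. The class contains every protograph of positive design rate whose ensemble has linear distance and whose punctured variables can be peeled. In particular, column weight three is allowed.

Suppose step $i$ multiplies the total expansion $M_{i-1}$ by $N_i$, and call $\rho_i=(\ln N_i)/M_{i-1}$ its *load*. There are two main results.

- Fix $0<\alpha<1$. After a fixed initial expansion of an admissible protograph, every schedule with $\sum\rho_i^\alpha$ sufficiently small can be realized with linear distance (Theorem 3).
- For any protograph of positive design rate and any shifts, linear distance forces the $j$-th largest load to be $O((\ln j)/j)$. Loads of order $1/i$ already destroy it (Theorems 1 and 2).

The second result is a cumulative effect. The loads may tend to zero, so that each step is far inside the known one-step limit, and the relative distance still vanishes.

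## II. Protographs & AR4JA

Let $G=(V,C,E)$ be a protograph with $L$ variables, $J$ checks, and punctured set $\mathcal P\ne V$. Parallel edges are allowed. Throughout, $E\neq\emptyset$ and $L>J$.

An *expansion of degree* $M$ assigns to each edge $e=(v,c)$ a permutation $\pi_e$ of an $M$-element set $\Omega$, and joins $(v,\omega)$ to $(c,\pi_e\omega)$. The block length is $n=(L-|\mathcal P|)M$. A *codeword* is a binary assignment to all variables, punctured or not, that satisfies every check.

We write $d_{\min}$ for the least number of transmitted ones in a nonzero codeword. Thus $d_{\min}>0$ means that puncturing preserves the dimension, and the rate is then at least $(L-J)/(L-|\mathcal P|)$. The *ensemble* chooses the $\pi_e$ independently and uniformly. It has linear distance if $\Pr(d_{\min}\ge\delta n)$ does not tend to zero as $M\to\infty$, for some $\delta>0$.

Variables of low degree can be removed by two familiar *reductions* (compare [2]):

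- Delete a degree-one variable, its check, and all edges at that check.
- Delete a degree-two variable whose checks are distinct, and merge those checks.

Both preserve $L-J$. We call $G$ *admissible* if it meets two conditions.

**(A1)** Some sequence of reductions leaves only variables of degree at least three.

**(A2)** The punctured variables can be peeled. That is, they can be ordered so that each is joined by a single edge to a check whose other neighbors are transmitted or earlier in the order.

For rate-½ AR4JA, eliminating the third column and then the first gives

$$\begin{bmatrix}0&0&1&0&2\\1&1&0&1&3\\1&2&0&2&1\end{bmatrix}\longrightarrow\begin{bmatrix}1&1&1&3\\1&2&2&1\end{bmatrix}\longrightarrow\begin{bmatrix}3&3&4\end{bmatrix}.$$

The higher rates only append entries equal to 4. The punctured column is the last, and it has a single edge to the third check. Hence the whole AR4JA family is admissible.

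**Lemma 1.** *Let $R$ be obtained from $G$ by reductions.*

*(a) Extend an expansion of $R$ to $G$ by placing the identity on the deleted edges. Then restriction is a bijection between the two sets of codewords.*

*(b) If the ensemble of $G$ has linear distance, then (A1) holds.*

*(c) Under (A2), the total weight of a codeword is at most $(1+|E|)^{|\mathcal P|}$ times its transmitted weight.*

*(d) Every expansion of an admissible protograph is admissible.*

*Proof:* In either reduction, one check determines the deleted block of variables. In the second, the other check then becomes the merged check. This proves (a). Recovering one block from a check multiplies the weight by at most $1+|E|$, which proves (c). For (d), apply each reduction or peeling step to all copies of the variable concerned.

For (b), note that a reduction turns a uniform expansion into a uniform expansion. In the second reduction the copies of one check must be relabeled, which leaves the remaining permutations independent and uniform.

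If (A1) fails, a maximal sequence of reductions ends with a variable of degree zero, or one whose only two edges go to the same check. The first case gives a codeword of weight one. In the second, each cycle of a uniform permutation supports a codeword, and the shortest cycle has length $o(M)$ with probability tending to one. Undoing the reductions multiplies the weight by at most a constant. ■

## III. Multi-Step QC Expansion

A *cyclic step* with factor $N\ge2$ treats an expansion as a new protograph and expands it with circulants. It replaces $\Omega$ by $\Omega\times\mathbb Z_N$ and each $\pi_e$ by

$$(\omega,t)\mapsto(\pi_e\omega,\;t+\theta_e(\omega)), \tag{1}$$

where the *shifts* $\theta_e(\omega)\in\mathbb Z_N$ are arbitrary. The resulting code is QC with circulant size $N$.

A *tower* $G_0,G_1,\dots$ starts from an expansion $G_0$ of degree $M_0$, called the *seed*, and applies cyclic steps with factors $N_1,N_2,\dots$. The degree of $G_i$ is $M_i=M_{i-1}N_i$ and its block length is $n_i$. The load of step $i$ is

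$$\rho_i\triangleq\frac{\ln N_i}{M_{i-1}}.$$

The CCSDS codes have $M_0=1$, $N_1=4$, and one further step. Repeating each bit on all of its copies shows that $d_{\min}(G_i)/n_i$ is nonincreasing in $i$.

Cyclic steps apply equally to any graph with oriented edges. Loops and pairs of parallel edges count as cycles. We will use the fact that a closed non-backtracking walk either is a cycle or contains one as a proper subwalk, namely a shortest closed subwalk. The next lemma is standard.

**Lemma 2.** *Any finite graph can be given arbitrarily large girth by steps of factor 2. A connected graph can be kept connected.*

*Proof:* Fix a maximal spanning forest. Label its edges by zero and the other $b$ edges by a basis of $\mathbb F_2^b$. The resulting lift is a composition of $b$ steps of factor 2, and is connected if the base is. Every cycle of the base has a nonzero label sum. A cycle of the lift therefore projects to a closed non-backtracking walk that is not a cycle, so the girth has increased. Repeat. ■

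We next record what the permanent bound says about a single step. The same consequence is drawn for unpunctured codes in [9].

**Lemma 3.** *If $d_{\min}(G_k)\ge\delta n_k$ with $\delta>0$, then $M_i\le\exp(\kappa M_{i-1})$ for $1\le i\le k$, where $\kappa$ depends only on $G$ and $\delta$.*

*Proof:* We use [4, Theorem 2]; see also [5]. Suppose that puncturing preserves the dimension of a QC code, and that the nonzero entries in a set $\mathcal S$ of columns of its weight matrix lie in $|\mathcal S|-1$ rows. Let $\mathbf A'$ consist of those rows. Then $d_{\min}$ is at most the sum of $\operatorname{perm}(\mathbf A'_{\mathcal S\setminus j})$ over the transmitted $j\in\mathcal S$, provided that sum is positive.

In the weight matrix of $G_i$, take a minimal set $\mathcal S$ that meets fewer than $|\mathcal S|$ rows. It meets exactly $|\mathcal S|-1$ rows, and each permanent above is positive by Hall's theorem. Some column of $\mathcal S$ is transmitted, since otherwise there would be a nonzero, wholly punctured codeword. Row sums are at most $|E|$, so

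$$\delta M_i\le d_{\min}(G_i)\le(JM_{i-1}+1)\,|E|^{JM_{i-1}}.\quad■$$

## IV. A Cumulative Upper Bound on Minimum Distance

Lemma 3 only requires the loads to be bounded. To get more, we carry a partition of the graph up the tower and reduce the number of edges it cuts at each step. Lackenby [12] used a related step-by-step reduction, in towers of elementary abelian covers with loads bounded below, to detect large groups.

A *$K$-partition* of an expansion of degree $M$ is a partition of its nodes in which each class contains at most $2M/K$ copies of each variable of $G$. Each class then spans at most $2|E|M/K$ edges. The *cut fraction* is the fraction of edges that join different classes.

**Lemma 4.** *Suppose an expansion has a partition with cut fraction $b$ in which each class spans at most $B$ edges. Let $K\ge2$ be an integer. After any cyclic step with $N\ge K^{3B+2}$, there is a $K$-partition with cut fraction at most*

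$$(1-1/K)\,b+1/K^2. \tag{2}$$

*Proof:* Fix a class $A$, and divide $\mathbb R/\mathbb Z$ into $K^3$ equal arcs. For each $a\in\mathbb Z_N$, record which arc contains $a\theta/N$, for the shift $\theta$ of every edge inside $A$. There are at most $K^{3B}$ records, so at least $K^2$ residues share one.

Subtracting one of these residues from each gives $K^2$ residues $a$ for which every such $a\theta/N$ is within $K^{-3}$ of an integer. Fewer than $K^2$ residues have additive order below $K$. We may therefore choose one of them, $a_A$, of order at least $K$.

Choose independent uniform offsets $\xi_A\in\mathbb R/\mathbb Z$. For $x\in A$, place the new node $(x,t)$ at $\xi_A+a_At/N$. Now divide the circle into $K$ equal half-open arcs, and let these define the new classes.

The copies of $x$ are spread evenly over at least $K$ equally spaced points. Each arc receives at most a fraction $2/K$ of them, so we have a $K$-partition.

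An edge over an uncut edge has its ends within $K^{-3}$ of each other, and is cut with probability at most $K^{-2}$. An edge over a cut edge has independent uniform ends, and is cut with probability $1-1/K$. Some choice of offsets therefore attains (2). ■

**Theorem 1.** *In any tower $G_0,\dots,G_k$, select steps $i_1<\dots<i_\ell$ and integers $K_0,\dots,K_\ell\ge2|E|$ such that*

$$\ln N_{i_j}\ge\Big(\frac{6|E|M_{i_j-1}}{K_{j-1}}+2\Big)\ln K_j\quad(1\le j\le\ell),\qquad\sum_{j=1}^{\ell}\frac1{K_j}>\ln(2|E|). \tag{3}$$

*Then $d_{\min}(G_k)\le2n_k/K_\ell$.*

*Proof:* Start with the partition into single nodes, which has cut fraction $b_0=1$. At step $i_j$, apply Lemma 4 with $K=K_j$. At any other step, give each new node the class of the node below it. This preserves both the cut fraction and the property of being a $K$-partition.

Let $b_j$ be the cut fraction after step $i_j$. By (2),

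$$b_j-\frac1{2|E|}\le\Big(1-\frac1{K_j}\Big)\Big(b_{j-1}-\frac1{2|E|}\Big).$$

The second condition in (3) gives $b_\ell<1/|E|$. Thus fewer than $M_k$ edges of $G_k$ are cut.

For each class, count the checks adjacent to its variables. Such a check either lies in the class or is reached by a cut edge. The counts therefore sum to less than $JM_k+M_k\le LM_k$. Some class has more variables than adjacent checks, and so supports a nonzero codeword. That class has at most $2n_k/K_\ell$ transmitted variables. ■

**Theorem 2.** *For every protograph with $L>J$ there is a constant $\kappa$ such that the following hold for all seeds and all shifts.*

*(a) If $d_{\min}(G_k)\ge\delta n_k$ with $\delta>0$, then the $j$-th largest of $\rho_1,\dots,\rho_k$ is at most $\kappa(\ln j)/j$ whenever $\kappa/\delta\le j\le k$.*

*(b) If an infinite tower has $\liminf i\rho_i>0$, then $d_{\min}(G_k)/n_k\to0$.*

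*Proof:* When $M_{i_j-1}\ge K_{j-1}$, the first condition in (3) follows from

$$\rho_{i_j}\ge8|E|(\ln K_j)/K_{j-1}. \tag{4}$$

For (a), put $\kappa_1=\lceil\ln(2|E|)\rceil+2$ and $K=\lfloor j/\kappa_1\rfloor$. For $\kappa$ large, $K\ge2|E|$ and $K>2/\delta$. Suppose that $j$ steps have load at least $8|E|(\ln K)/K$. Discard the first $K$ of them. The others start from degree at least $K$, and they number more than $K\ln(2|E|)$. Theorem 1, with all parameters equal to $K$, gives $d_{\min}(G_k)<\delta n_k$, a contradiction. So the $j$-th largest load is below $8|E|(\ln K)/K\le\kappa(\ln j)/j$.

For (b), suppose $\rho_i\ge\eta/i$ for all large $i$. Select every step from some point on, and use $K(i)=\lceil16|E|\,i\ln i/\eta\rceil$ at step $i$. For large $i$ we have $M_{i-1}\ge2^{i-1}\ge K(i-1)$, and (4) holds. Since $\sum1/K(i)$ diverges, Theorem 1 gives $d_{\min}(G_k)/n_k\le2/K(k)$ for all large $k$. ■

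## V. Expanders from Cyclic Steps

The construction needs an auxiliary tower of expander graphs in which the losses at successive steps are summable.

Fix $r=40$ and $\beta=1/(200r)$. A *Schreier graph* $\Gamma$ has a vertex set $\Omega$ of size $u$, permutations $a_1,\dots,a_r$ of $\Omega$, and an edge from $\omega$ to $a_j\omega$ for each $\omega$ and $j$. A cyclic step on $\Gamma$, with shifts $\theta_e$, produces another Schreier graph $\Gamma'$.

In sums over edges, $f_-$ and $f_+$ denote the values of $f$ at the tail and the head. We say that $\Gamma$ has *gap at least* $\gamma$ if, for all real $f$,

$$\sum_e(f_--f_+)^2\ge\gamma\Big(\sum f^2-\frac1u\big(\textstyle\sum f\big)^2\Big). \tag{5}$$

We also track the weighted cycle density

$$\phi(\Gamma)\triangleq\frac1u\sum_Z\beta^{|Z|},$$

where $Z$ runs over cycles with a chosen starting vertex and direction.

Let $\chi$ be a character of $\mathbb Z_N$, and let $z$ assign a unit complex number to each vertex. Call an edge *violated* if $|z_--\chi(\theta_e)z_+|>1/2$. For $S\subseteq\Omega$, let $\operatorname{cost}_\chi(S,z)$ be the number of edges with exactly one end in $S$ plus the number of violated edges inside $S$.

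The next proof follows Bilu and Linial [13] in taking a union bound over connected sets and carrying an auxiliary invariant from one lift to the next.

**Lemma 5.** *Let $N\ge2$ and $s=\phi(\Gamma)+5(\ln N)/u$. There are shifts in $\mathbb Z_N$ for which $\phi(\Gamma')\le0.7\,\phi(\Gamma)$ and*

$$\operatorname{cost}_\chi(S,z)\ge|S|-su \tag{6}$$

*for all $S$, all $z$, and all nontrivial $\chi$.*

*Proof:* Choose the shifts independently and uniformly.

A cycle of $\Gamma'$ projects to a closed non-backtracking walk with total shift zero, and each such walk has $N$ lifts. A cycle of $\Gamma$ has total shift zero with probability $1/N\le1/2$. Any other closed non-backtracking walk arises from a cycle by adding $j\ge1$ steps at its two ends, which can be done in at most $(j+1)(2r)^j$ ways. Hence

$$\mathbb E\,\phi(\Gamma')\le\Big(\frac12+\sum_{j\ge1}(j+1)100^{-j}\Big)\phi(\Gamma)\le0.53\,\phi(\Gamma).$$

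By Markov's inequality, the first assertion fails with probability at most $0.76$.

Now fix a nontrivial $\chi$. Call a connected set $S$ *bad* if $\operatorname{cost}_\chi(S,z)<|S|$ for some $z$. Let $j=|S|$. A bad set spans at most $rj$ edges, of which fewer than $j$ are violated and more than $(r-1)j$ are not. In particular it contains a cycle.

Round $z$ on $S$ to the nearest 16th roots of unity. Every edge that was not violated then has $|z_--\chi(\theta_e)z_+|<1$. For fixed rounded values, this confines $\chi(\theta_e)$ to an open third of the circle. Since $\chi(\theta_e)$ is uniform on a nontrivial group of roots of unity, this has probability at most $1/2$, independently for different edges.

There are $16^j$ roundings and at most $(3r)^j$ choices of the violated edges. Therefore

$$\Pr(S\text{ is bad})\le(96r\,2^{-r})^j.$$

At most $(6r)^j$ connected sets of size $j$ contain a given vertex. Also $3\cdot6r\cdot96r\,2^{-r}\le\beta/2$ for $r=40$. Summing first over a cycle in $S$ gives

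$$\sum_S\exp(|S|)\Pr(S\text{ is bad})\le\sum_Z\sum_{j\ge|Z|}(\beta/2)^j\le u\,\phi(\Gamma).$$

Disjoint sets are bad independently. So the probability that some family of disjoint bad sets has total size at least $su$ is at most

$$\exp(-su)\prod_S\big(1+\exp(|S|)\Pr(S\text{ is bad})\big)\le N^{-5}.$$

The sum over all nontrivial $\chi$ is at most $N^{-4}\le1/16$.

Cost is additive over the connected components of a set, and a component that is not bad costs at least its size. Thus (6) fails with probability at most $1/16$. Since $0.76+1/16<1$, suitable shifts exist. ■

We now convert (6) into a spectral bound. The proof combines the Stroock–Varopoulos inequality with the level-set argument used in Cheeger inequalities for graphs with phases [14].

**Lemma 6.** *Let $0<\alpha<1$ and $0<\gamma\le(1-\alpha)/2000$. If $\Gamma$ has gap at least $\gamma$, then the graph $\Gamma'$ of Lemma 5 has gap at least $\gamma(1-8s^\alpha)$.*

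*Proof:* The Fourier transform on $\mathbb Z_N$ splits the Laplacian of $\Gamma'$ into the forms

$$Q_\chi(x)=\sum_e|x_--\chi(\theta_e)x_+|^2,\qquad x\in\mathbb C^\Omega.$$

The trivial character gives the Laplacian of $\Gamma$. It remains to bound the least eigenvalue $\mu$ of $Q_\chi$ for nontrivial $\chi$, and we may assume $\mu<\gamma$.

Write a corresponding eigenvector as $x=fz$, with $f\ge0$ and $|z|=1$. Let $\psi_e$ be the angle between $z_-$ and $\chi(\theta_e)z_+$. For any $g\ge0$,

$$Q_\chi(gz)=\sum_e\big[(g_--g_+)^2+2g_-g_+(1-\cos\psi_e)\big]. \tag{7}$$

Put $q=2/(1+\alpha)\in(1,2)$ and $g=f^{q/2}$. Pair the eigenvalue equation with $f^{q-1}z$ and take real parts:

$$\mu\sum g^2=\sum_e\Big[(f_--f_+)(f_-^{q-1}-f_+^{q-1})+(f_-f_+^{q-1}+f_+f_-^{q-1})(1-\cos\psi_e)\Big].$$

The Cauchy–Schwarz inequality, applied to $\int t^{q/2-1}dt$ between $f_-$ and $f_+$, bounds the first term below by $4(q-1)q^{-2}(g_--g_+)^2$. The coefficient of $1-\cos\psi_e$ is at least $2g_-g_+$. By (7), the right side is at least $(q-1)Q_\chi(gz)$. Since $q-1\ge(1-\alpha)/2$,

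$$Q_\chi(gz)\le10^{-3}\sum g^2. \tag{8}$$

Let $S_t=\{\omega:g(\omega)^2>t\}$. A violated edge has $2(1-\cos\psi_e)>1/4$. Using (7), (8), and Cauchy–Schwarz,

$$\begin{aligned}\int_0^\infty\operatorname{cost}_\chi(S_t,z)\,dt&=\sum_e|g_-^2-g_+^2|+\sum_{e\text{ violated}}\min(g_-,g_+)^2\\&\le\Big(4r\,Q_\chi(gz)\sum g^2\Big)^{1/2}+4Q_\chi(gz)\le\frac12\sum g^2.\end{aligned}$$

By (6), the integrand is at least $|S_t|-\min(|S_t|,su)$. Since $\int|S_t|\,dt=\sum g^2$, we get $\int\min(|S_t|,su)\,dt\ge\frac12\sum g^2$.

Hence the $\min(u,\lceil su\rceil)\le2su$ vertices with the largest values of $f$ carry at least half of $\sum f^q$. With norms taken in the uniform probability measure on $\Omega$, Hölder's inequality gives

$$\|f\|_1^2\le\|f\|_q^2\le2^{2/q}(2s)^{2/q-1}\|f\|_2^2\le8s^\alpha\|f\|_2^2.$$

Finally, by (7) and (5),

$$\mu\sum f^2=Q_\chi(fz)\ge\sum_e(f_--f_+)^2\ge\gamma(1-8s^\alpha)\sum f^2.\quad■$$

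## VI. Towers with Linear Minimum Distance

We will place one copy of a fixed expansion $H$ at each vertex of $\Gamma$. Some checks of $H$ stay inside their copy, and the others connect different copies.

The usual expander-code argument [15] needs a local code of large relative distance. That is not available here. A degree-three variable keeps only two internal edges, and the resulting cycle code has at most logarithmic distance. We instead group the external checks into colors and count the colors that a local codeword touches. The number of colors can be far smaller than the size of $H$. Grouping symbols along the edges of an expander is also the idea behind [16].

**Lemma 7.** *Let $R$ be a protograph with all variable degrees at least 3 and all node degrees at most $\Delta$. Put $\tau=1/(16\Delta^2)$. For every integer $D\ge1$, cyclic steps give an expansion $H$ of $R$ whose checks can be divided into internal and external ones, with the external ones colored by $D$ colors, so that the following holds. If a nonempty set $S$ of variables has no internal check joined to it by exactly one edge, then $S$ is adjacent to external checks of more than $\tau D$ colors.*

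*Proof:* First expand by $\mathbb Z_3$, giving three edges at each variable the shifts $0,1,2$. Declare the checks $(c,0)$ external and the others internal. Every variable now has at least one external edge and at least two internal edges.

Use Lemma 2 to raise the girth above $2D$, with each check inheriting its type. Call the result $H$. For each variable $v$, fix an external neighbor $x(v)$.

Color the external checks independently and uniformly. Consider a path that uses only internal checks, begins and ends at variables, and contains exactly $D$ variables. By the girth condition, their checks $x(v)$ are distinct. The probability that these checks show at most $\tau D$ colors is at most $2^D\tau^D=(8\Delta^2)^{-D}$.

Each check equals $x(v)$ for at most $\Delta$ variables, and each variable lies on at most $D\Delta^{2D-2}$ such paths. So each of these events shares a check with at most $D^2\Delta^{2D}$ events, itself included. Since $3D^2/8^D<1$, the Lovász local lemma gives a coloring in which none of them occurs.

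Now let $S$ be as in the statement. The subgraph on $S$ and its internal neighbors has minimum degree at least two, so it contains a cycle. That cycle has more than $D$ variables, and so contains one of the paths above. ■

**Theorem 3.** *Let $G$ be admissible and let $0<\alpha<1$. There are constants $\varepsilon,\delta>0$ and integers $M_*,k_*$, depending only on $G$ and $\alpha$, with the following property. Let $M_0=2^hM_*$ for an integer $h\ge0$. Let $N_1,N_2,\dots$ be any finite or infinite sequence of factors whose loads satisfy*

$$\sum_i\rho_i^{\,\alpha}\le\varepsilon. \tag{9}$$

*Then there is a tower with these factors, without parallel edges, such that*

$$d_{\min}(G_i)\ge\delta n_i\quad\text{for every }i.$$

*Its seed is obtained from $G$ by $k_*+h$ cyclic steps.*

*Proof:* We proceed in four parts.

*Part 1: Constants.* Apply Lemma 2 to the Schreier graph with one vertex. This gives a connected graph $\Gamma_*$, on $u_*$ vertices, of girth as large as we wish. The girth is at most $u_*$, and $\phi(\Gamma_*)\le\sum_{j\ge\text{girth}}100^{-j}$. We may therefore assume

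$$\frac{8\,\phi(\Gamma_*)^\alpha}{1-0.7^\alpha}+\frac{40\,u_*^{-\alpha}}{1-2^{-\alpha}}\le\frac14. \tag{10}$$

Being connected, $\Gamma_*$ has gap at least some $\gamma_*$ with $0<\gamma_*\le(1-\alpha)/2000$.

Next, use Lemma 2 to expand $G$ to a graph $G^\flat$ without parallel edges. By Lemma 1(d), it reduces to a protograph $R$ with all variable degrees at least 3. Let $\Delta$ and $\tau$ be as in Lemma 7. Choose an integer $t$ such that

$$\Big(1-\frac{\gamma_*}{8r}\Big)^{2t}\le\frac{\tau}{2\Delta^2}. \tag{11}$$

Form an alphabet of $4r$ letters: the $a_j$, their inverses, and $2r$ letters that act as the identity. Let a *color* be a $\Delta$-tuple $(w_1,\dots,w_\Delta)$ of words of length $t$. Apply Lemma 7 with $D=(4r)^{t\Delta}$ to obtain $H$.

Let $m$ be the degree of $G^\flat$ over $G$ times the degree of $H$ over $R$. Set $M_*=mu_*$ and $\varepsilon=1/(160m)$.

*Part 2: The expanders.* Starting from $\Gamma_*$, apply Lemma 5 with $h$ factors of 2 and then with $N_1,N_2,\dots$. The step with factor $N_i$ starts from $M_{i-1}/m$ vertices, so its value of $s$ is $\phi+5m\rho_i$. The density $\phi$ shrinks by a factor $0.7$ at every step.

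Since $x^\alpha$ is subadditive, (9) and (10) give

$$\sum8s^\alpha\le\tfrac14+40m\varepsilon=\tfrac12,$$

where the sum is over all steps. By Lemma 6, every graph in this sequence has gap at least $\gamma_*/2$.

*Part 3: The tower.* For a Schreier graph $\Gamma$ on $\Omega$, define an expansion $H(\Gamma)$ of $H$ as follows. Edges at internal checks receive the identity. Number the edges at each external check. If that check has color $(w_1,\dots,w_\Delta)$, its $j$-th edge receives the permutation $w_j$ of $\Omega$.

Maps of the form (1) are closed under composition and inversion. A cyclic step on $\Gamma$ therefore induces a cyclic step on $H(\Gamma)$ with the same factor.

Extend these expansions from $R$ to $G^\flat$ by placing the identity on the deleted edges. This preserves the form (1) and yields a tower over $G$ with the required factors. It has no parallel edges because $G^\flat$ has none. The steps that produce $G^\flat$, $H$, and $\Gamma_*$ make up the fixed number $k_*$.

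*Part 4: The distance.* Let $\Gamma$ be one of the graphs of Part 2, on $u$ vertices, and take a nonzero codeword of $H(\Gamma)$. Let $S_\omega$ be the set of variables $v$ of $H$ for which $(v,\omega)$ carries a one. Put $T=\{\omega:S_\omega\neq\emptyset\}$.

For $\omega\in T$, the set $S_\omega$ meets every internal check an even number of times. By Lemma 7, it touches more than $\tau D$ colors.

Suppose it touches a check $c$ of color $(w_1,\dots,w_\Delta)$ through edge $j$. The check $(c,w_j\omega)$ must receive another one, through some edge $j'\ne j$. That one comes from the copy of $H$ at $w_{j'}^{-1}w_j\omega$, which therefore belongs to $T$. For a uniformly random color, we obtain

$$\tau|T|\le\sum_{j\ne j'}\ \sum_{\omega\in T}\Pr\big(w_{j'}^{-1}w_j\omega\in T\big).$$

For $j\neq j'$, the word $w_{j'}^{-1}w_j$ performs $2t$ steps of the lazy random walk on $\Gamma$. The transition matrix of this walk is the identity minus $1/(4r)$ times the Laplacian. On functions of mean zero, its eigenvalues lie in $[0,\,1-\gamma_*/(8r)]$. By (11),

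$$\tau|T|\le\Delta^2\Big(\frac{|T|^2}{u}+\frac{\tau}{2\Delta^2}|T|\Big).$$

Thus $|T|\ge u/(32\Delta^4)$, and the codeword has at least this weight.

By Lemma 1(a), the same bound holds for the total weight in the corresponding expansion of $G$. Its block length is $(L-|\mathcal P|)mu$. Lemma 1(c) now proves the theorem with

$$\delta^{-1}=32\,\Delta^4\,m\,(L-|\mathcal P|)\,(1+|E|)^{|\mathcal P|}.\quad■$$

## VII. Expansion of AR4JA

The corollaries below apply to every admissible protograph. This covers AR4JA at every rate, and every unpunctured protograph with $L>J$ and column weights at least three. As usual, $\log^*n$ is the number of logarithms needed to bring $n$ down to at most 1.

**Corollary 1.** *Let $G$ be admissible. There is $\delta>0$ such that, for every $N\ge2$, some expansion of $G$ is QC with circulant size $N$, has block length $n=O(\ln N)\cdot N$, and has $d_{\min}\ge\delta n$. It is obtained from $G$ by at most $\log^*n+O(1)$ cyclic steps.*

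*Conversely, for each fixed $\delta>0$, a QC expansion with $d_{\min}\ge\delta n$ has circulant size $O(n/\ln n)$. If it is built from $G$ by cyclic steps alone, it needs at least $\log^*n-O(1)$ of them.*

*Proof:* Apply Theorem 3 with $\alpha=1/2$. Fix $B=2^hM_*$ so large that $2(\ln x)^2\le x/2$ for $x\ge B$ and $\sum_{j\ge0}(2^jB)^{-1/4}\le\varepsilon/2$. Let $\langle x\rangle$ be the least number of the form $2^jB$, $j\geq 0$, that is at least $x$.

Put $x_0=\langle4\varepsilon^{-2}\ln N\rangle$. While $x_j>B$, put $x_{j+1}=\langle(\ln x_j)^2\rangle$. Each term is a proper divisor of the one before, and $x_{j+1}\le\max(B,2(\ln x_j)^2)$. So the sequence reaches $B$ within $\log^*N+O(1)$ terms.

Use the $x_j$ in increasing order as the degrees of the tower, and finish with a step of factor $N$. The step from $x_{j+1}$ to $x_j$ has load at most $x_{j+1}^{-1/2}$. The last step has load at most $\varepsilon^2/4$. Hence (9) holds.

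For the converse, apply Lemma 3 to the last step, and then to every step starting from $M_0=1$. ■

**Corollary 2.** *Let $G$ be admissible and let $a\ge0$. There is an infinite tower with*

$$\liminf_{i\to\infty}i^{a}\rho_i>0\qquad\text{and}\qquad\inf_i\frac{d_{\min}(G_i)}{n_i}>0$$

*if and only if $a>1$.*

*Proof:* Theorem 2(b) excludes $a\le1$. For $a>1$, choose $\alpha\in(1/a,1)$ and put $N_i=\lceil\exp(\eta M_{i-1}/i^a)\rceil$. Then

$$\eta i^{-a}\le\rho_i\le\eta i^{-a}+2^{1-i}/M_0.$$

So (9) holds when $\eta>0$ is small and $h$ is large. ■

Table I collects these conditions.

TABLE I
CONDITIONS FOR LINEAR DISTANCE FROM AN ADMISSIBLE PROTOGRAPH

| **Quantity** | **Achievable** | **Necessary** |
|---|---|---|
| Total expansion before the last step | $O(\ln n)$ | $\Omega(\ln n)$ |
| Number of cyclic steps from $G$ | $\log^*n+O(1)$ | $\log^*n-O(1)$ |
| $j$-th largest load after the seed | $\eta j^{-a}$, for $a>1$ and small $\eta$ | $O((\ln j)/j)$ |

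The bounds of 66, 58, and 56 found in [4] come from holding the first expansion at 4. Corollary 1 shows that linear distance becomes possible once the expansion preceding the last step, suitably designed, grows like $\ln n$. Neither the AR4JA protograph nor its puncturing has to change, and the final circulant size can be any prescribed integer $N\ge2$.

## VIII. Conclusion

For protographs of positive design rate with peelable puncturing, linear distance in the unstructured ensemble implies linear distance for codes built entirely from cyclic steps. This can be achieved with circulants of the largest possible order and with essentially the fewest possible steps. The limit on long schedules is cumulative, and for power-law loads the threshold exponent is exactly one.

Three questions remain open. First, the constant $\delta$ obtained here is far below the ensemble value 0.015, and the seed is far too large for practical use. We do not know whether large circulants can attain the ensemble value. Second, our shifts are designed, and we prove no lower bound for independent random shifts or for those selected by the ACE algorithm. Third, loads just below the threshold, such as $1/(i\ln^2 i)$, fall between Theorems 2 and 3.

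## References

[1] D. Divsalar, S. Dolinar, and C. Jones, "Construction of protograph LDPC codes with linear minimum distance," *Proc. IEEE ISIT*, 2006.

[2] D. Divsalar, S. Dolinar, C. R. Jones, and K. Andrews, "Capacity-approaching protograph codes," *IEEE J. Sel. Areas Commun.*, vol. 27, 2009.

[3] CCSDS, "Low density parity check codes for use in near-Earth and deep space applications," Experimental Specification 131.1-O-2, 2007.

[4] B. K. Butler and P. H. Siegel, "On distance properties of quasi-cyclic protograph-based LDPC codes," *Proc. IEEE ISIT*, 2010; arXiv:1004.5429.

[5] B. K. Butler and P. H. Siegel, "Bounds on the minimum distance of punctured quasi-cyclic LDPC codes," arXiv:1201.2386.

[6] R. Smarandache and P. O. Vontobel, "Quasi-cyclic LDPC codes: Influence of proto- and Tanner-graph structure on minimum Hamming distance upper bounds," arXiv:0901.4129.

[7] X. Ma and E.-H. Yang, "Constructing LDPC codes by 2-lifts," *Proc. IEEE ISIT*, 2007.

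[8] D. G. M. Mitchell, R. Smarandache, and D. J. Costello, Jr., "Quasi-cyclic LDPC codes based on pre-lifted protographs," arXiv:1407.5364.

[9] P. Panteleev and G. Kalachev, "Quantum LDPC codes with almost linear minimum distance," arXiv:2012.04068.

[10] F. G. Jeronimo, T. Mittal, R. O'Donnell, P. Paredes, and M. Tulsiani, "Explicit abelian lifts and quantum LDPC codes," arXiv:2112.01647.

[11] N. Agarwal, K. Chandrasekaran, A. Kolla, and V. Madan, "On the expansion of group-based lifts," arXiv:1311.3268.

[12] M. Lackenby, "Detecting large groups," *J. Algebra*, vol. 324, 2010.

[13] Y. Bilu and N. Linial, "Lifts, discrepancy and nearly optimal spectral gap," *Combinatorica*, vol. 26, 2006.

[14] A. S. Bandeira, A. Singer, and D. A. Spielman, "A Cheeger inequality for the graph connection Laplacian," *SIAM J. Matrix Anal. Appl.*, vol. 34, 2013.

[15] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

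[16] N. Alon, J. Edmonds, and M. Luby, "Linear time erasure codes with nearly optimal recovery," *Proc. IEEE FOCS*, 1995.
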